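# A SHORT PROOF OF RICE'S LIMIT THEOREM FOR BANDWIDTH CHOICE

Claude

*Autonomous unpublished manuscript*

Rice (1984) showed that, for a tapered Fourier series estimate of a periodic regression function sampled at equally spaced points, the bandwidth chosen by unbiased risk estimation is asymptotically normal. We give a short, self-contained proof. A single application of the Cauchy–Schwarz inequality, weighted by the curvature of the risk, replaces the maximal inequalities and the preliminary proof that the bandwidth is consistent. We assume independent errors with common variance and bounded fourth moments, a nonconstant regression function with a square integrable second derivative (slightly less suffices), and a compactly supported symmetric density kernel whose Fourier transform has second derivative of order $|t|^{-3}$. Under these conditions the limit law also holds for the global minimizer of the criterion.

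## 1. Introduction

A smoothing parameter selected from the data is a random variable, and one would like to know how far it falls from the best deterministic choice. Rice (1984) answered this question for the unbiased risk criterion of Mallows (1973) and Craven and Wahba (1979). Our purpose is to give a simpler proof of his theorem.

The observations are

$$y_j=f(j/n)+\varepsilon_j,\qquad j=0,\dots,n-1,$$

where $f$ has period 1 and the errors are independent, with mean 0 and variance $\sigma^2$. Let $w$ be a kernel and let

$$\phi(t)=\int w(x)e^{-2\pi itx}\,dx,\qquad I_n=\{k\in\mathbb Z:-n/2\le k<n/2\}.$$

The tapered estimate with reciprocal bandwidth $\lambda$ multiplies the $k$th discrete Fourier coefficient of the data by $\phi(k/\lambda)$, for $k\in I_n$. Write $W(\lambda)$ for the matrix of this operation, and $Y$ and $\mathbf f$ for the vectors of the $y_j$ and the $f(j/n)$. The risk and its unbiased estimate are

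$$R_n(\lambda)=\frac1n E\|\mathbf f-W(\lambda)Y\|^2,$$

$$\hat R_n(\lambda)=\frac1n\|Y-W(\lambda)Y\|^2-\sigma^2+\frac{2\sigma^2}{n}\operatorname{tr}W(\lambda). \tag{1.1}$$

Let $\lambda_n^*$ minimize $R_n$. Rice's Theorem 2.3 states that $n^{-1/10}(\lambda_n-\lambda_n^*)$ has a normal limit, where $\lambda_n$ is a local minimizer of $\hat R_n$ in an interval $[an^{1/5},bn^{1/5}]$ surrounding $\lambda_n^*$. He assumes that the errors have moments of all orders, that $f''\in L_2$, that the Fourier coefficients of $f$ satisfy $|f_k|^2=o(|k|^{-5})$, and that several transforms derived from $w$ have bounded variation. His proof first establishes consistency of $\lambda_n$ and then bounds the random part of $\hat R_n''$ uniformly. Both steps split the frequencies into ranges and use summation by parts and a maximal inequality. Normality comes from cumulants of all orders.

Härdle, Hall and Marron (1988) proved limit theorems of this kind for kernel estimates, assuming all moments, and Hall and Marron (1987) did so for density estimates. Chiu (1990) approximated the selected bandwidth by a constant plus a weighted sum of independent exponential variables. Benhenni, Girard and Louhichi (2020) treated martingale difference errors with more than sixteen moments, using chaining and a martingale central limit theorem. These papers cover settings that we do not. The proofs known to us, however, share Rice's plan of proving consistency first and then controlling a remainder uniformly near the optimum.

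We proceed differently. As a function of $\log\lambda$, the risk is convex over almost the whole range of bandwidths. Moreover, after multiplication by $n$, its second derivative dominates the variance of the second derivative of the criterion. The Cauchy–Schwarz inequality, with this curvature as weight, then linearizes the equation $\hat R_n'=0$ over that whole range at once (Lemma 2.5). Only variances at fixed $\lambda$ are needed.

Bounding the increments of a process by the $L_2$ norm of its derivative is a classical device. We have not seen this weighted form used for bandwidth selection. The normal limit at a fixed bandwidth is also of a known type; see Giraitis and Koul (2013, Lemma 2.2). We prove it by the replacement method of Lindeberg (1922), which was applied to quadratic forms by Rotar' (1973). The Fourier diagonalization is Rice's. He left open the behavior of the global minimizer, which our argument also covers. First-order optimality over wide ranges of smoothing parameters is known in related problems from Härdle and Marron (1985), Li (1986) and Kneip (1994).

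Section 2 contains the whole proof and ends with Rice's theorem, which is Corollary 2.1. Section 3 treats a variant of the criterion in which $\sigma^2$ may be estimated. Section 4 applies the results to the example of Rice's simulation.

## 2. The minimizer of the unbiased risk estimate

Let $f_k=\int_0^1f(x)e^{-2\pi ikx}\,dx$. The following conditions are in force throughout.

**(A)** For each $n$ the errors are independent, with mean 0 and variance $\sigma^2>0$. Their fourth moments are bounded uniformly in $j$ and $n$.

**(B)** The function $f$ is real, continuous, periodic and not constant, and $\sum_{|k|\ge K}|f_k|^2=o(K^{-4})$ as $K\to\infty$.

**(C)** The kernel $w$ is a symmetric probability density supported in $[-\frac12,\frac12]$, and $t^3\phi''(t)$ is bounded.

Rice's hypotheses imply these. His errors have a common fourth cumulant. The tail condition in (B) follows from either of $|f_k|^2=o(|k|^{-5})$ and $f''\in L_2$. Condition (2) of his Lemma 2.3 says that $t^3\phi''(t)$ has bounded variation.

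We allow $1\le\lambda\le\infty$, so that minima are attained. Sums over $k$ run through $I_n$ unless otherwise indicated. The letters $c$ and $C$ denote positive constants independent of $n$ and $\lambda$, and $n$ is always taken large enough. Put

$$\hat y_k=n^{-1/2}\sum_jy_je^{-2\pi ijk/n},\qquad f_{kn}=n^{-1}\sum_jf(j/n)e^{-2\pi ijk/n},$$

$$\zeta_k=|\hat y_k|^2-E|\hat y_k|^2,\qquad g=(1-\phi)^2,\qquad q=\phi^2.$$

By Parseval's identity, $nR_n=M=B+V$ and $n\hat R_n=M+X$, where

$$B=n\sum|f_{kn}|^2g(k/\lambda),\qquad V=\sigma^2\sum q(k/\lambda),\qquad X=\sum\zeta_k\,g(k/\lambda).$$

A dot denotes differentiation with respect to $u=\log\lambda$. For a function $h(t)$ we correspondingly write $\dot h(t)=-th'(t)$, so that the derivative of $h(k/\lambda)$ is $\dot h(k/\lambda)$.

We begin with the only variance bound that will be needed.

**Lemma 2.1.** *Let $h$ be real and even, and let $d_k=h(k/\lambda)$. Then*

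$$E\Big(\sum d_k\zeta_k\Big)^2\le C\sum d_k^2\,(1+n|f_{kn}|^2),$$

*where $C$ does not depend on $h$.*

**Proof.** The circulant matrix $A$ with entries $a_{jl}=n^{-1}\sum d_ke^{2\pi ik(j-l)/n}$ is real and symmetric. Its eigenvalues are the $d_k$, its diagonal entries equal $a_0=n^{-1}\sum d_k$, and every row has sum of squares $n^{-1}\sum d_k^2$. Since $\sum d_k|\hat y_k|^2=Y^TAY$,

$$\sum d_k\zeta_k=2\,\mathbf f^TA\varepsilon+a_0\sum_j(\varepsilon_j^2-\sigma^2)+\sum_{j\ne l}a_{jl}\varepsilon_j\varepsilon_l. \tag{2.1}$$

The three terms have mean zero. The first has variance $4\sigma^2n\sum d_k^2|f_{kn}|^2$, the second has variance at most $Cna_0^2$, and the third has variance $2\sigma^4\sum_{j\ne l}a_{jl}^2$. Finally, $na_0^2+\sum_{j\ne l}a_{jl}^2=\sum d_k^2$. ∎

We turn to the risk. Both $\phi$ and $\phi'$ vanish at infinity, so integrating the bound in (C) shows that $\phi$, $\dot\phi$ and $\ddot\phi$ are $O(1/|t|)$. Hence

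$$q,\ \dot q,\ \ddot q,\ \dot g^2,\ \ddot g^2\quad\text{are}\quad O\big((1+t^2)^{-1}\big). \tag{2.2}$$

The power series of $g$ at zero is even and begins with $\gamma t^4$, where $\gamma=\phi''(0)^2/4>0$. Hence

$$\dot g+4g,\ \ \ddot g-16g,\ \ \dot g^2,\ \ \ddot g^2\quad\text{are bounded, and are } o(t^4)\text{ as }t\to0. \tag{2.3}$$

Also $\phi(t)<1$ for $t\neq0$, so $g(t)$ lies between two positive multiples of $\min(1,t^4)$.

By (B), the Fourier series of $f$ converges absolutely, and so $f_{kn}=\sum_{s\in\mathbb Z}f_{k+sn}$. For $k\in I_n$ we have $|k+sn|\ge|s|n/2$. Minkowski's inequality therefore gives

$$\Big(\sum|f_{kn}-f_k|^2\Big)^{1/2}\le\sum_{s\ne0}\Big(\sum_{|m|\ge|s|n/2}|f_m|^2\Big)^{1/2}=o(n^{-2}). \tag{2.4}$$

Retaining in $B$ a single frequency $k\ne0$ with $f_k\neq0$, and in $V$ the frequencies at which $\phi(k/\lambda)\ge\frac12$, we obtain

$$B\ge cn\lambda^{-4},\qquad V\ge c\min(\lambda,n)\qquad(1\le\lambda\le\infty). \tag{2.5}$$

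Let $\Lambda_n=[\log n,\ n/\log n]$ and $\beta=\sigma^2\int w^2$.

**Lemma 2.2.** *The following statements hold uniformly for $\lambda\in\Lambda_n$.*

(a) *If $h$ is continuous and $O((1+t^2)^{-1})$, then $\lambda^{-1}\sum h(k/\lambda)\to\int h$.*

(b) *If $h$ is bounded and $o(t^4)$ at zero, then $n\sum|f_{kn}|^2h(k/\lambda)=o(B)$.*

(c) *$\dot B\sim-4B$, $\ \ddot B\sim16B$, and $V\sim\dot V\sim\ddot V\sim\beta\lambda$.*

**Proof.** The sum in (a) is the integral of $h(\lfloor\lambda t\rfloor/\lambda)\,1\{\lfloor\lambda t\rfloor\in I_n\}$. Dominated convergence applies along any sequence of points $\lambda\in\Lambda_n$.

For (b), given $\epsilon>0$, choose $\delta>0$ so that $|h|\le\epsilon g$ on $[-\delta,\delta]$. The frequencies $|k|\le\delta\lambda$ contribute at most $\epsilon B$. By (B) and (2.4) the others contribute $o(n\lambda^{-4})$, which is $o(B)$ by (2.5).

For (c), apply (b) to $\dot g+4g$ and $\ddot g-16g$, and apply (a) to $q$, $\dot q$ and $\ddot q$. Integration by parts and Plancherel's identity give $\int\ddot q=\int\dot q=\int q=\int w^2$. ∎

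In particular $\ddot M\sim16B+V$, so that

$$\ddot M\ge M/2>0\quad\text{on }\Lambda_n. \tag{2.6}$$

**Lemma 2.3.** *The minimizer $\lambda_n^*$ of $R_n$ is interior to $\Lambda_n$, and*

$$R_n(\lambda_n^*)\le n^{-1/2},\qquad 4B(\lambda_n^*)\sim\beta\lambda_n^*,\qquad \lambda_n^*\ge cn^{1/5}.$$

**Proof.** We have $B\le Cn$ because $f$ is bounded, and $\dot B\le-3B$ on $\Lambda_n$. Thus $B(n^{1/4})\le Cn^{1/4}(\log n)^3$, and $R_n(n^{1/4})\le n^{-1/2}$. On the other hand, (2.5) gives

$$R_n(\lambda)\ge c(\log n)^{-4}\quad\text{outside the interior of }\Lambda_n. \tag{2.7}$$

So $\lambda_n^*$ is interior, and $\dot M(\lambda_n^*)=0$. By Lemma 2.2(c) this means that $4B(\lambda_n^*)\sim\beta\lambda_n^*$. The last assertion now follows from (2.5). ∎

The next result is used only when the search for a minimum extends beyond $\Lambda_n$. It is not needed for Rice's theorem. We write

$$Z=\dot X=\sum\zeta_k\,\dot g(k/\lambda).$$

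**Theorem 2.1.** *Under* (A)–(C), *$E\sup_{\lambda\ge1}|\hat R_n-R_n|\le Cn^{-1/2}\log n$. If $\lambda_n$ minimizes $\hat R_n$ over a set containing $\lambda_n^*$, then $P(\lambda_n\in\Lambda_n)\to1$.*

**Proof.** Since $|\dot g(t)|\le C\min(1,|t|)$ and $\sum|f_{kn}|^2\le C$, Lemma 2.1 gives $E|Z|\le Cn^{1/2}\min(1,n/\lambda)$. As $X$ vanishes at $\lambda=\infty$,

$$E\sup|X|\le\int_0^\infty E|Z|\,du\le Cn^{1/2}(1+\log n).$$

Hence $R_n(\lambda_n)\le R_n(\lambda_n^*)+2n^{-1}\sup|X|=O_p(n^{-1/2}\log n)$. Compare this with (2.7). ∎

We now find the limit law of the derivative of the criterion at the single point $\lambda_n^*$.

**Lemma 2.4.** *The variable $z_n=Z(\lambda_n^*)/\sqrt{\lambda_n^*}$ converges in distribution to $N(0,\,2\sigma^4\int\dot g^2)$.*

**Proof.** Use (2.1) with $\lambda=\lambda_n^*$ and $d_k=\lambda^{-1/2}\dot g(k/\lambda)$. Then $\max|d_k|\to0$, and $\sum d_k^2\to\int\dot g^2$ by Lemma 2.2(a). The first term of (2.1) has variance $o(B/\lambda)=o(1)$, by (2.3) and Lemmas 2.2(b) and 2.3. So does the second, because $|\dot g(t)|\le C|t|^{-3/4}$ and $\dot g(0)=0$ give $na_0^2\le C(\lambda/n)^{1/2}$. There remains

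$$Q(\varepsilon)=\sum_{j\ne l}a_{jl}\varepsilon_j\varepsilon_l.$$

Replace the $\varepsilon_j$, one at a time, by independent $N(0,\sigma^2)$ variables $\xi_j$. At the $j$th step, $Q$ changes from $U+\varepsilon_jT$ to $U+\xi_jT$, where $(U,T)$ is independent of $(\varepsilon_j,\xi_j)$. Here $T$ is a linear combination, with coefficients $2a_{jl}$, of independent centered variables with bounded fourth moments. Therefore

$$ET^4\le C\Big(\sum_la_{jl}^2\Big)^2\le Cn^{-2}.$$

The first two moments of $\varepsilon_j$ and $\xi_j$ agree. By Taylor's formula, this step changes $Ee^{itQ}$ by at most $C|t|^3E|T|^3\le C|t|^3n^{-3/2}$. The $n$ steps together change it by $O(n^{-1/2})$, so it suffices to consider $Q(\xi)$.

Restoring the diagonal, which is negligible as before, gives $Q(\xi)=\xi^TA\xi-\sigma^2\operatorname{tr}A+o_p(1)$. By rotation invariance, the main term is distributed as $\sigma^2\sum d_k(N_k^2-1)$ with independent standard normal $N_k$. Lyapunov's theorem applies, since $\sum|d_k|^3\to0$. ∎

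The following lemma is the main step. Normalize the derivatives of the risk and of the criterion by setting

$$x(\lambda)=\dot M(\lambda)\big/\sqrt{\lambda_n^*},\qquad s(\lambda)=\big(\dot M(\lambda)+Z(\lambda)\big)\big/\sqrt{\lambda_n^*}.$$

**Lemma 2.5.** *There are random variables $\eta_n\to_p0$ such that*

$$|s(\lambda)-x(\lambda)-z_n|\le\eta_n\,(1+|x(\lambda)|)\qquad\text{for all }\lambda\in\Lambda_n. \tag{2.8}$$

**Proof.** By Lemmas 2.1 and 2.2, with (2.2) and (2.3), we have $E\dot Z^2\le C(\lambda+B)\le C\ddot M$ on $\Lambda_n$. The length of $\Lambda_n$ in the variable $u$ is at most $\log n$. Hence

$$K_n^2=\int_{\Lambda_n}\frac{\dot Z^2}{\ddot M}\,du\qquad\text{satisfies}\qquad EK_n^2\le C\log n.$$

Integrate between $\lambda_n^*$ and $\lambda$. Since $\ddot M>0$ and $\dot M(\lambda_n^*)=0$, the Cauchy–Schwarz inequality gives

$$|Z(\lambda)-Z(\lambda_n^*)|=\Big|\int\dot Z\,du\Big|\le K_n\Big|\int\ddot M\,du\Big|^{1/2}=K_n\,|\dot M(\lambda)|^{1/2}.$$

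Thus the left side of (2.8) is at most $\eta_n|x(\lambda)|^{1/2}$, where $\eta_n=K_n(\lambda_n^*)^{-1/4}$. By Lemma 2.3, $E\eta_n^2\le Cn^{-1/10}\log n\to0$. ∎

**Theorem 2.2.** *Assume* (A)–(C). *Suppose that the random variables $\lambda_n$ satisfy one of the following conditions.*

(i) *$\lambda_n$ minimizes $\hat R_n$ over a closed interval $J_n\subset[1,\infty]$ which, for some fixed $\delta>0$ and all large $n$, contains $[(1-\delta)\lambda_n^*,(1+\delta)\lambda_n^*]$. The choice $J_n=[1,\infty]$ is allowed.*

(ii) *With probability tending to one, $\lambda_n\in\Lambda_n$ and $\hat R_n'(\lambda_n)=0$.*

*Then*

$$\frac{\lambda_n-\lambda_n^*}{\sqrt{\lambda_n^*}}\to_{\mathcal D}N(0,\tau^2),\qquad \tau^2=\frac{8\int t^2\phi'(t)^2(1-\phi(t))^2\,dt}{25\,(\int w^2)^2}.$$

**Proof.** By Theorem 2.1 and Lemma 2.5 we may work on an event, of probability tending to one, on which $\lambda_n\in\Lambda_n$, $\eta_n\le\frac12$, and

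$$(\lambda_n-\lambda_n^*)\,s(\lambda_n)\le0.$$

In case (i) this inequality holds because moving from $\lambda_n$ toward $\lambda_n^*$ cannot decrease $\hat R_n$. In case (ii) it holds because $s(\lambda_n)=0$.

Write $x=x(\lambda_n)$ and $v=\log(\lambda_n/\lambda_n^*)$. By (2.6), $x$ has the sign of $v$. So (2.8) gives

$$|x|\le|x-s(\lambda_n)|\le|z_n|+\tfrac12(1+|x|),$$

and $x=O_p(1)$. By the mean value theorem in the variable $u$,

$$x=\frac{\ddot M(\bar\lambda)}{\lambda_n^*}\,\sqrt{\lambda_n^*}\;v \tag{2.9}$$

for some $\bar\lambda$ between $\lambda_n$ and $\lambda_n^*$. Since $\ddot M(\bar\lambda)\ge M(\lambda_n^*)/2\ge c\lambda_n^*$, it follows that $v=O_p((\lambda_n^*)^{-1/2})$.

In case (i), therefore, $\lambda_n$ is interior to $J_n$ with probability tending to one. In both cases we may thus take $s(\lambda_n)=0$, and (2.8) becomes $x=-z_n+o_p(1)$. Also $B(\bar\lambda)/B(\lambda_n^*)\to_p1$, because $|\dot B|\le5B$ on $\Lambda_n$. Lemmas 2.2(c) and 2.3 then give $\ddot M(\bar\lambda)/\lambda_n^*\to_p4\beta+\beta=5\beta$. By (2.9),

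$$\frac{\lambda_n-\lambda_n^*}{\sqrt{\lambda_n^*}}=\sqrt{\lambda_n^*}\,(e^v-1)=-\frac{z_n}{5\beta}+o_p(1).$$

Lemma 2.4 finishes the proof, since $\dot g=2t\phi'(1-\phi)$. ∎

It remains to express the result in powers of $n$.

**Corollary 2.1** (Rice's Theorem 2.3). *Assume* (A)–(C) *and $f''\in L_2$. Then*

$$n^{-1/5}\lambda_n^*\to\theta^*=\Big[\beta^{-1}\Big(\int x^2w\Big)^2\int_0^1(f'')^2\Big]^{1/5}.$$

*Let $0<a<\theta^*<b$, and let $\lambda_n$ be a minimizer of $\hat R_n$ over $[an^{1/5},bn^{1/5}]$, a stationary point in that interval, or a global minimizer. Then*

$$n^{-1/10}(\lambda_n-\lambda_n^*)\to_{\mathcal D}N(0,\rho),\qquad\rho=\theta^*\tau^2.$$

**Proof.** At $\lambda=\lambda_n^*$, (2.4) and the triangle inequality give

$$(\lambda^4B/n)^{1/2}=\Big(\sum|f_k|^2\lambda^4g(k/\lambda)\Big)^{1/2}+o(1). \tag{2.10}$$

By dominated convergence, the sum tends to $\gamma\sum_{k\in\mathbb Z}k^4|f_k|^2=\frac14(\int x^2w)^2\int(f'')^2$. Combine this with $4B\sim\beta\lambda$ and apply Theorem 2.2. ∎

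Rice writes the variance as $D/c_*^2$, where

$$D=\frac{8\sigma^4}{\theta^*}\int t^2\phi'^2(1-\phi)^2\,dt,\qquad c_*=\lim n^{6/5}R_n''(\lambda_n^*).$$

Since $R_n''(\lambda_n^*)=\ddot M(\lambda_n^*)/(n\lambda_n^{*2})$, we have $c_*=5\beta/\theta^*$. So his expression equals $\theta^*\tau^2$.

The condition $|f_k|^2=o(|k|^{-5})$ does not by itself imply $f''\in L_2$, as the example $|f_k|^2=|k|^{-5}/\log|k|$, $|k|\ge2$, shows. When $f''\notin L_2$, Fatou's lemma in (2.10) gives $n^{-1/5}\lambda_n^*\to\infty$. Theorem 2.2 still applies, and it shows that $n^{-1/10}$ is then the wrong normalization. Thus the hypothesis $f''\in L_2$, which Rice states after his theorem, cannot be removed from the corollary.

Like Rice's theorem, these results concern the tapered estimate on an equally spaced circular design. We make no claim for the unmodified kernel estimate, for unequal spacing, or for models with a boundary.

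## 3. The kernel penalty and an estimated variance

The criterion (1.1) is the exactly unbiased one, to which Rice's equations (2.9) and (2.10) refer. In his introduction the trace is replaced by $\lambda w(0)$, its value for the kernel estimate, and $\sigma^2$ may be replaced by an estimate. This leads to

$$\tilde R_n(\lambda)=\frac1n\|Y-W(\lambda)Y\|^2-\hat\sigma^2+\frac{2\hat\sigma^2\lambda w(0)}n.$$

To treat this version we add a condition on the kernel.

**(D)** The kernel $w$ is continuous, and $xw(x)$ has an absolutely continuous derivative $L$ with $L'\in L_2$.

This too holds for Rice's kernels, for which $p(x)=x^2w(x)$ is three times differentiable. Indeed, for $x\ne0$,

$$L=p'/x-p/x^2,\qquad L'=p''/x-2p'/x^2+2p/x^3.$$

Since $p$ is even, Taylor's formula gives $L\to w(0)$ and $L'\to0$ at the origin. So $L$ is continuously differentiable.

**Corollary 3.1.** *Assume the conditions of Corollary 2.1 and* (D). *Let $\hat\sigma^2$ not depend on $\lambda$ and satisfy $\hat\sigma^2-\sigma^2=o_p(n^{-1/10})$; the choice $\hat\sigma^2=\sigma^2$ is allowed. If $\lambda_n$ minimizes $\tilde R_n$ over $[an^{1/5},bn^{1/5}]$, or is a stationary point of $\tilde R_n$ there, then $n^{-1/10}(\lambda_n-\lambda_n^*)\to_{\mathcal D}N(0,\rho)$.*

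**Proof.** The derivative of $n(\tilde R_n-\hat R_n)$ with respect to $u$ is

$$2(\hat\sigma^2-\sigma^2)\lambda w(0)+2\sigma^2\Big[\lambda w(0)-\sum\dot\phi(k/\lambda)\Big]. \tag{3.1}$$

The function $\lambda L(\lambda x)$ on $[-\frac12,\frac12]$ has Fourier coefficients $\dot\phi(k/\lambda)$ and takes the value $\lambda w(0)$ at zero. The bracket is therefore the tail of its Fourier series at zero. Parseval's identity gives

$$\sum_{k\in\mathbb Z}(2\pi k)^2\dot\phi(k/\lambda)^2=\lambda^3\int (L')^2,$$

so by the Cauchy–Schwarz inequality the bracket is $O(\lambda^{3/2}n^{-1/2})$.

Hence (3.1) is $o_p(\sqrt{\lambda_n^*})$ uniformly on $[an^{1/5},bn^{1/5}]$. On this interval (2.8) remains true for the derivative of $\tilde R_n$, with a larger $\eta_n\to_p0$. The interval lies in $\Lambda_n$, and the proof of Theorem 2.2 applies unchanged. ∎

## 4. An example

Rice's simulation uses Gaussian errors, the function $f(x)=x^3(1-x)^3$ on $[0,1]$, and the kernel

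$$w(x)=\tfrac{15}8(1-4x^2)^2,\qquad|x|\le\tfrac12.$$

This kernel does not satisfy the hypotheses of his theorem, because the second derivative of $x^2w(x)$ jumps at $\pm\frac12$. That derivative has bounded variation, however, so $t^3\phi''(t)$ is bounded and (C) holds. Condition (D) holds because $(xw)'$ is Lipschitz. The periodic extension of $f$ is twice continuously differentiable, which gives (B).

Corollaries 2.1 and 3.1 therefore apply to the tapered estimate built from this kernel. Here $\int w^2=10/7$, $\int x^2w=1/28$ and $\int(f'')^2=2/35$, so that $\theta^*=(140\sigma)^{-2/5}$.
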